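# Two-Step Sieve Estimation and Inference When the First Step Has Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies smooth weighted averages of the regression of an outcome on a nonparametric fitted value, without an index restriction. The first-step function has $d$ arguments, $\alpha>2d+6$ derivatives, and nondegenerate critical points with distinct values; the other primitives are smooth. We show that the effect of the first step is a signed measure, which can have atoms at local extrema when $d\le2$. With one covariate and a nonzero atom, a suitably undersmoothed split-sample spline estimator is asymptotically normal, but the standard error that treats the sieves as parametric models omits the atom. The Wald interval undercovers, and in a cubic example its coverage tends to zero. Simulating the first-step coefficients restores coverage. If a certain contrast is nonzero at a critical point, the estimator can be tuned to attain the local minimax rate. This rate is $n^{-\alpha/(2\alpha+1)}$ for $d=1$, $n^{-\alpha/(2\alpha+2)}$ for $d=2$ (up to logarithms if only saddle points qualify), and $(\log n/n)^{1/2}$ for $d=3$. For $d\ge4$ the estimator is root-$n$ consistent.

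*JEL Classification:* C13, C14

*Keywords:* Critical Points; Generated Regressors; Minimax Rates; Sieve Variance Estimation

## 1 Introduction

Fitted values from one regression often serve as conditioning variables in another. Examples include propensity scores (Heckman, Ichimura and Todd, 1998) and predicted outcomes (Abadie, Chingos and West, 2018). Hahn, Liao and Ridder (2018, henceforth HLR) justify a convenient rule for such problems: estimate both steps by sieves, and compute the parametric standard error of Newey (1984) and Murphy and Topel (1985). In one-step problems the corresponding rule works even for parameters that are not root-$n$ estimable. See Chen and Liao (2014) and Chen, Liao and Sun (2014). One may therefore expect it to be safe whenever the primitives are smooth.

We ask whether the rule survives a turning point of the first-step function. The level sets of a function change their topology at a critical value. The density of the fitted value is singular there, as has been known in physics since Van Hove (1953). The second-step regression inherits the singularity, and it can jump even when all the underlying regression functions are polynomials.

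We obtain three results for sufficiently smooth first steps with nondegenerate critical points. First, a smooth weighted average of the second-step regression still has a linear expansion in the first step, with a quadratic remainder. The derivative is a measure rather than a function, and it yields minimax rates and a normal limit. Second, with one covariate and spline sieves, the parametric standard error recovers this measure except for its atoms at the critical points. These atoms can carry all of the asymptotic variance. Third, one obtains valid intervals by drawing the first-step coefficients from their parametric normal approximation and recomputing the second step. This does not require locating the critical points.

The absolutely continuous part of our measure has the form found by Hahn and Ridder (2013). Their analysis, like those of Mammen, Rothe and Schienle (2012, 2016), Escanciano and Pérez-Izquierdo (2023) and Wu, Bonvini, Kennedy, Brand and Xie (2026), takes the second-step regression to be differentiable. We derive its regularity from the primitives instead. Chen and Gao (2025) obtain minimax rates and valid sieve Wald inference for integrals over level sets, assuming that the level sets are regular. Our parameter is an ordinary integral, and lower-dimensional sets enter only because regularity fails. The change of variables in our proofs is the path method of Moser (1965), as used for the stability of Morse functions; see Golubitsky and Guillemin (1973) for the stability theory. The simulation device goes back to Krinsky and Robb (1986).

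Section 2 describes the model and the estimator. Section 3 derives the effect of the first step. Section 4 gives the rates and the normal limit. Section 5 studies the parametric variance estimator, and Section 6 presents the alternative interval. Section 7 concludes. Proofs are in Appendices A to C.

## 2 Two-step Sieve Estimation with Critical Points

We observe i.i.d. data $(y_i,s_i,x_i)$, $i=1,\dots,2n$, with $x_i\in[0,1]^d$. Let
$$h(x)=E[s|x],\qquad \varepsilon=s-h(x),\qquad \mu(x)=E[y|x].$$
Given a trimming function $\tau$, let $g_h$ maximize $E[-\tau(x)(y-g(h(x)))^2]$. We do not impose the index restriction $\mu=g_h\circ h$. The parameter of interest is
$$\rho(h)=\int\omega(t)g_h(t)\,dt, \tag{1}$$
where $\omega$ is known. Weighted average derivatives of $g_h$ have this form.

Let $p$ be the product of $\tau$ and the density of $x$. For a function $q$, define
$$T_hq(t)=\int_{\{h=t\}}\frac{q}{|\nabla h|}\,dS,$$
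where $dS$ is surface measure, or counting measure if $d=1$. Put $f=T_hp$ and $A=T_h(\mu p)$. By the coarea formula $g\equiv g_h=A/f$. The Riesz representer of (1) in the second step is $v=\omega/f$, which we set to zero where $\omega=0$.

**Assumption 2.1** *(i) The density of $x$ is positive and $C^\infty$ on $[0,1]^d$, and $\mu$ is $C^\infty$ there; (ii) $\tau\in C_c^\infty((0,1)^d)$ and $0\le\tau\le1$; (iii) for some $C_0\ge3$, $E[y^4|x]$ and $E[\varepsilon^4|x]$ are at most $C_0$, and $\mathrm{Var}(y|x)$ and $\mathrm{Var}(\varepsilon|x)$ are at least $1/C_0$.*

**Assumption 2.2** *The weight $\omega\not\equiv0$ is $C^\infty$ and is supported in the interior of a compact interval $J$. There is $h_0\in C^\infty([0,1]^d)$ such that:*

*(i) each $t\in J$ is the value of $h_0$ at some point where $p>0$ and $\nabla h_0\ne0$;*

*(ii) the critical points $z_1,\dots,z_M$ of $h_0$ in $\operatorname{supp}p\cap h_0^{-1}(J)$ have nonsingular Hessians and distinct values $c_k$, and $p(z_k)\omega(c_k)\ne0$;*

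*(iii) $h\in\mathcal H=\{h:\|h-h_0\|_{C^\alpha}\le r_0\}$, where $\alpha>2d+6$ is an integer and $r_0>0$ is a sufficiently small constant depending on $(h_0,p,\omega,J)$.*

Assumption 2.1.(ii) removes singularities caused by the boundary of the support. Assumption 2.2.(i) bounds $f$ away from zero on $J$. Hence $v$ is bounded, and (1) would be a regular functional if $h$ were known. Assumption 2.2.(ii) is stable under perturbation. Every function in
$$\mathcal N=\{h:\|h-h_0\|_{C^4}\le2r_0\}$$
has $M$ critical points with the same properties, and we write $z_k$ and $c_k$ for those of the function under discussion.

Let $\mathcal L_k=\{x\in\operatorname{supp}p:h(x)=c_k\}\setminus\{z_k\}$. The *contrast* at $z_k$ is
$$\Lambda_k=\int_{\mathcal L_k}\frac{(\mu-\mu(z_k))\,p}{|\nabla h|}\,dS. \tag{2}$$
It compares the mean outcome at the critical point with the mean outcomes at other points having the same fitted value. It vanishes under the index restriction.[1]

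The first-step estimator $\widehat h=R'\widehat\gamma$ is the least squares fit of $s$, computed from observations $1,\dots,n$. It uses tensor-product splines of degree $\alpha$ with uniform mesh $\ell$ and dimension $L\asymp\ell^{-d}$. Nothing depends on the choice of basis, so we normalize $E[R(x)R(x)']=I_L$.

For the second step, divide $J$ into $K$ cells of length $b$. Let $\mathcal G_K$ consist of the splines on $\mathbb R$ of fixed degree $m\ge1$ that have these knots and are constant on each half-line outside $J$. Let $\mathbb P_n$ denote the average over observations $n+1,\dots,2n$. For any first step $\widetilde h$, define
$$\widehat g_{\widetilde h}=\arg\max_{G\in\mathcal G_K}\mathbb P_n\big[-\tau\,(y-G(\widetilde h))^2\big],\qquad \widehat\rho(\widetilde h)=\int\omega\,\widehat g_{\widetilde h}\,dt. \tag{3}$$
Our estimator is $\widehat\rho=\widehat\rho(\widehat h)$. It is the two-step sieve M estimator of HLR with $Z_{1,i}=(s_i,x_i)$ and $Z_{2,i}=(y_{n+i},x_{n+i})$.

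**Assumption 2.3** *(i) $n^{-1/(2\alpha)}/\log n\lesssim\ell\lesssim n^{-1/(2\alpha+d)}$; (ii) $K\to\infty$ and $K=o(n^{1/2})$.*

**Example 2.1 (Cubic First Step)** *After a change of scale, let $x=(x_1,\dots,x_d)$ be uniform on $[-3,3]^d$, with $\tau=1$ on $[-2.5,2.5]^d$. Let*
$$h(x)=x_1^3-3x_1+x_2^2+\dots+x_d^2,\qquad \mu(x)=x_1,$$
*and take $J=[-3,-1]$ and $\omega(-2)\ne0$. The only relevant critical point is the local minimum $z_1=(1,0,\dots,0)$, with $c_1=-2$. Since $x_1^3-3x_1+2=(x_1-1)^2(x_1+2)$, we have $x_1\le-2$ on $\mathcal L_1$, so $\Lambda_1<0$. When $d=1$, $\mathcal L_1$ is a single point and $g$ jumps from $-2$ to $1$ at $t=-2$.*

## 3 The Effect of the First Step

In this section we differentiate $\rho$. The functions $g$ and $v$ are continuously differentiable away from the critical values, so we can define almost everywhere
$$D^\circ(x)=p(x)\big\{(\mu(x)-g(h(x)))\,v'(h(x))-g'(h(x))\,v(h(x))\big\}.$$
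Write $[F]_k=F(c_k+)-F(c_k-)$. If $d\le2$ and $z_k$ is a local extremum, let $f_k^\circ=\int_{\mathcal L_k}p/|\nabla h|\,dS$ and
$$\kappa_k=\pm\frac{\omega(c_k)\lambda_k^2\Lambda_k}{f_k^\circ},\qquad 
\lambda_k=\begin{cases}1,&d=1,\\[2pt] \dfrac{2\pi p(z_k)}{2\pi p(z_k)+f_k^\circ\sqrt{\det\nabla^2h(z_k)}},&d=2.\end{cases} \tag{4}$$
The sign is positive at a minimum and negative at a maximum. In all other cases let $\kappa_k=0$.

**Theorem 3.1** *Under Assumptions 2.1 and 2.2, there is a constant $C$ such that*
$$|\rho(h+a)-\rho(h)-D_h[a]|\le C\|a\|_{C^3}^2 \tag{5}$$
*whenever $h,h+a\in\mathcal N$, where*
$$D_h[a]=\int aD^\circ dx+\sum_k\int_{\mathcal L_k}a\,\frac{p\,(\mu[v]_k-[gv]_k)}{|\nabla h|}\,dS+\sum_k\kappa_k\,a(z_k). \tag{6}$$
*The signed measure $D_h$ has total variation at most $C$. The jumps $[v]_k$ and $[gv]_k$ vanish unless $d\le2$ and $z_k$ is a local extremum.*

**Proof.** In Appendix A. ■

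The first term in (6) is the familiar adjustment for a generated regressor. The second arises because perturbing $h$ moves observations across a discontinuity. The third arises because the location of the discontinuity is itself the value $h(z_k)$. In Example 2.1 with $d=1$, raising $h$ near $z_1$ moves a jump of height 3 to the right, and $\kappa_1=-3\omega(-2)$.

## 4 Convergence Rates and Asymptotic Normality

Fix the law of $(y,x)$, and let $\mathcal P$ contain all laws of $(y,s,x)$ with this marginal that satisfy Assumption 2.1 and have $h\in\mathcal H$. We call $r_n$ a *lower rate* if, for some $c>0$,
$$\liminf_n\ \inf_{\widetilde\rho}\ \sup_{P\in\mathcal P}P\big(|\widetilde\rho-\rho(h)|\ge cr_n\big)\ge1/4,$$
where the infimum is over all estimators. Define
$$r_n^*=\begin{cases}n^{-\alpha/(2\alpha+d)},&d=1,2,\\ (\log n/n)^{1/2},&d=3,\\ n^{-1/2},&d\ge4.\end{cases}$$

**Theorem 4.1** *Suppose that Assumptions 2.1 and 2.2 hold.*

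*(i) Let $K\asymp n^{1/2}/\log n$. Let $\ell\asymp n^{-1/(2\alpha+d)}$ if $d\le2$, and $\ell\asymp n^{-1/(2\alpha)}$ if $d\ge3$. Then $\widehat\rho-\rho(h)=O_p(r_n^*)$ uniformly over $\mathcal P$.*

*(ii) Let $d\le3$, and suppose that $\Lambda_k\neq0$ at $h_0$ for some $k$. If $d=2$ and $z_k$ is a saddle point, then $r_n^*/(\log n)^3$ is a lower rate. In every other case $r_n^*$ is a lower rate.*

**Proof.** In Appendix B. ■

The difficulty of the problem is thus not monotone in the dimension. For a given $\alpha$, two covariates are the worst case. The lower bounds allow the law of $(y,x)$ to be known, while the estimator uses neither this law nor $h_0$.

For the rest of the paper the data distribution is fixed, and the contrasts refer to the true $h$. Let
$$\Gamma_L=D_h[R],\qquad \Omega=E[\varepsilon^2RR'],\qquad \zeta=\tau\,v(h)(y-g(h)),\qquad \sigma_n^2=\Gamma_L'\Omega\Gamma_L+E[\zeta^2].$$
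Let $e_K=K^{-5/4}$ if $d\ge3$ or $M=0$, and $e_K=K^{-1}$ otherwise.

**Assumption 4.1** $\ell^\alpha+e_K=o(n^{-1/2}\sigma_n)$.

Assumption 4.1 requires undersmoothing in both steps. By Lemma B.3, the single choice
$$\ell\asymp n^{-1/(2\alpha)}/\log n,\qquad K\asymp n^{1/2}/\log n \tag{7}$$
satisfies it if $d\ge3$, if $M=0$, or if some contrast is nonzero.

**Theorem 4.2** *Under Assumptions 2.1–2.3 and 4.1, $\sqrt n(\widehat\rho-\rho(h))/\sigma_n\to_dN(0,1)$.*

**Proof.** In Appendix B. ■

## 5 Parametric Variance Estimation

This section contains our main result. Write $\widehat g=\widehat g_{\widehat h}$ and $\widehat u=y-\widehat g(\widehat h)$. Define the empirical Riesz representer $\widehat v\in\mathcal G_K$ by $\mathbb P_n[\tau\widehat v(\widehat h)G(\widehat h)]=\int\omega G$ for all $G\in\mathcal G_K$. Differentiating the normal equations shows that the gradient of $\gamma\mapsto\widehat\rho(R'\gamma)$ at $\widehat\gamma$ is
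$$\widehat\Gamma=\mathbb P_n\big[\tau R\,\{\widehat u\,\widehat v'(\widehat h)-\widehat g'(\widehat h)\widehat v(\widehat h)\}\big].$$
Let $\widehat\Omega$ be the Eicker–White estimator of the variance of $\sqrt n\,\widehat\gamma$, and let $\widehat\sigma_2^2=\mathbb P_n[(\tau\widehat v(\widehat h)\widehat u)^2]$. A researcher who regards both sieves as parametric models reports[2]
$$\widehat\sigma^2=\widehat\Gamma'\widehat\Omega\widehat\Gamma+\widehat\sigma_2^2 \tag{8}$$
and the Wald interval $\widehat\rho\pm n^{-1/2}\widehat\sigma\,\Phi^{-1}(1-q/2)$, where $q\in(0,1)$.

**Theorem 5.1** *Let $d=1$. Suppose that Assumptions 2.1–2.3 and 4.1 hold, and that $\Lambda_k\ne0$ for some $k$.*

*(i) In Euclidean norm,*
$$\widehat\Gamma=\Gamma_L-\sum_k\kappa_kR(z_k)+o_p(L^{1/2}).$$

*(ii) We have*
$$\widehat\sigma^2=\sigma_n^2-\sum_k\kappa_k^2R(z_k)'\Omega R(z_k)+o_p(\sigma_n^2),$$
*where both $\sigma_n^2$ and the subtracted sum are of exact order $L$. The limit superior of the coverage probability of the Wald interval is strictly below $1-q$.*

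*(iii) If each $\mathcal L_k$ contains exactly one point at which $p>0$, as in Example 2.1, then $\widehat\sigma/\sigma_n\to_p0$ and the coverage probability tends to zero.*

**Proof.** In Appendix C. ■

**Remark 5.1.** The mechanism can be described informally. Just above the value $c$ of a local minimum, the density of the fitted value is of order $(t-c)^{-1/2}$. These observations determine the fitted polynomial on the whole cell containing $c$. The fitted jump is therefore attached to a knot, and it barely moves until $c$ reaches the next cell. As a function of $c$, the estimator resembles a fine staircase. Sampling error spans many steps and responds to the average slope, whereas (8) uses the slope of a single tread.

**Remark 5.2.** The undercoverage is not caused by bias, since Theorem 4.2 applies with the same tuning. Nor is it caused by a nonsmooth criterion, since cubic splines are allowed. Theorem 5.1 does not contradict HLR. Their numerical equivalence is an algebraic identity and continues to hold, while their asymptotic theory is developed for bounded sieve variances and under high-level differentiability conditions. The theorem shows that smooth primitives cannot replace those conditions.

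## 6 Practical Implication

Remark 5.1 suggests perturbing the first step on the scale of its sampling error. Draw $Z\sim N(0,I_L)$ and $Z_0\sim N(0,1)$, independently of each other and of the data. Compute
$$h^*=R'\big(\widehat\gamma+n^{-1/2}\widehat\Omega^{1/2}Z\big),\qquad T^*=\widehat\rho(h^*)-\widehat\rho+n^{-1/2}\widehat\sigma_2Z_0. \tag{9}$$
Let $t^*_{1-q}$ be the $1-q$ quantile of $|T^*|$ given the data.

**Theorem 6.1** *Under Assumptions 2.1–2.3 and 4.1, for every $d\ge1$,*
$$P\big(|\widehat\rho-\rho(h)|\le t^*_{1-q}\big)\to1-q\qquad\text{and}\qquad \sqrt n\,t^*_{1-q}/\sigma_n\to_p\Phi^{-1}(1-q/2).$$

**Proof.** In Appendix C. ■

**Remark 6.1.** The procedure uses only parametric regression output and one second-step regression per draw. With the tuning (7), it is valid in Example 2.1 in every dimension, although the convergence rates differ across dimensions.

## 7 Conclusion

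We have shown that critical points of a smooth first step can add singular terms to its effect on a second-step average. With one covariate, the parametric standard error of the spline estimator misses the terms located at the critical points, and simulation recovers them.

Some questions remain open. For $d=2$, our bounds differ by $(\log n)^3$ when only saddle points have nonzero contrasts. Theorem 5.1 covers one covariate, equally spaced knots and a split sample, and we make no corresponding claim for power series. Degenerate critical points are outside our assumptions.

## Notes

[1] The simulation design of HLR satisfies the index restriction. The residual $s-h(x)$ used in their Section 5 has no critical points as a function of $(s,x)$. Our negative result applies to neither example.

[2] Equation (19) of HLR, in the numbering of the March 2016 version, also contains the sample cross-product of the two scores. Here the scores come from independent halves of the sample. In Theorem 5.1 this term is $O_p(L^{1/2})$ by the Cauchy–Schwarz inequality, so including it changes nothing.

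# Appendix

## A Proof of Results in Section 3

All constants are uniform over $h\in\mathcal N$. Fix $\chi\in C_c^\infty((0,1)^d)$ that equals one near $\operatorname{supp}p\cap h_0^{-1}(J)$ and whose support $U$ contains no critical point of $h_0$ other than the $z_k$. Fix smooth functions $0\le\phi_k\le1$ that equal one near $c_k$ and have small disjoint supports inside $J$.

Near a critical point $z$ with value $c$ and contrast $\Lambda$, write $\delta=t-c$ and $B=T_h((\mu-\mu(z))p)$. Then
$$g=\mu(z)+B/f. \tag{10}$$
At an extremum, the *inner side* is $\delta>0$ for a minimum and $\delta<0$ for a maximum.

**Lemma A.1** *(i) On $J$ we have $f\gtrsim1$ and $T_h1_U\lesssim f$. The functions $f$, $A$ and their derivatives are bounded away from the critical values, and up to $c$ on the outer side of an extremum.*

*(ii) For small $\delta\neq0$ we have $T_h(|\mu-\mu(z)|p)\lesssim1$. The following table gives the exact order of $f$ and upper bounds for the derivatives, with $\iota=|\delta|$.*

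| Case | $f$ | $f'$ | $B'$ | $g'$ and $v'$ |
|---|---|---|---|---|
| $d=1$, inner side | $\iota^{-1/2}$ | $\iota^{-3/2}$ | $\iota^{-1}$ | $\iota^{-1/2}$ |
| $d=2$, extremum | $1$ | $\iota^{-1/2}$ | $\iota^{-1/2}$ | $\iota^{-1/2}$ |
| $d=2$, saddle | $\log(1/\iota)$ | $\iota^{-1}$ | $\iota^{-1/2}$ | $\iota^{-1}\log^{-2}(1/\iota)$ |
| $d=3$ | $1$ | $\iota^{-1/2}$ | $\log(1/\iota)$ | $\iota^{-1/2}$ |
| $d\ge4$ | $1$ | $\log(1/\iota)$ | $1$ | $\log(1/\iota)$ |

*(iii) If $d\ge2$, then $B\to\Lambda$ as $\delta\to0$. If $d\ge3$, then $f$ is continuous at $c$. At an extremum with $d=2$, the inner limit of $f$ is $f^\circ+2\pi p(z)/\sqrt{\det\nabla^2h(z)}$.*

*(iv) As $\delta\downarrow0$, $\delta f'$ has a nonzero limit at a saddle with $d=2$. So does $\delta^{1/2}f'$ if $d=3$ and the Hessian has one or three positive eigenvalues.*

**Proof.** At regular values the divergence theorem gives
$$(T_hq)'=T_h\operatorname{div}(q\nabla h/|\nabla h|^2). \tag{11}$$
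Hence the part of $p$ supported away from the critical points contributes bounded $C^1$ functions. The bound $f\gtrsim1$ follows from Assumption 2.2.(i), the implicit function theorem and compactness. Since $p\gtrsim1$ near the $z_k$, we also get $T_h1_U\lesssim f$.

By the Morse lemma there are coordinates $\xi=(\xi',\xi'')\in\mathbb R^{j}\times\mathbb R^{d-j}$ near $z$ in which $h-c=Q(\xi)=|\xi'|^2-|\xi''|^2$. Because $h$ is bounded in $C^4$, the chart and its inverse are bounded in $C^2$ on a ball of fixed radius. The local part of $p$, multiplied by the Jacobian, becomes a compactly supported $C^1$ function $\bar p$ with $\bar p(0)\gtrsim1$. For $\delta>0$ and $j\ge1$, polar coordinates give
$$T_Qq(\delta)=\frac12\int_{\mathbb R^{d-j}}\int_{S^{j-1}}q\big(\theta\sqrt{\delta+|\xi''|^2},\,\xi''\big)\,(\delta+|\xi''|^2)^{j/2-1}\,d\theta\,d\xi''. \tag{12}$$
For $\delta<0$ the two blocks are interchanged. If $|q|\lesssim|\xi|^{-i}$ and $q$ is supported in $\{|\xi|\le r\}$, then $T_Qq$ vanishes for $|\delta|>r^2$, and otherwise
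$$|T_Qq(\delta)|\lesssim|\delta|^{(d-2-i)/2}+\int_{\sqrt{|\delta|}}^r u^{d-3-i}\,du. \tag{13}$$
The integral is absent at an extremum.

Apply (13) with $i=-1$ to $T_h(|\mu-\mu(z)|p)$ and with $i=0$ to $f$. By (11), it applies with $i=2$ to $f'$ and with $i=1$ to $B'$. At an extremum with $d=2$ we may take $i=1$ for $f'$ as well, because $\operatorname{div}(\xi/|\xi|^2)=0$. The lower bounds on $f$ follow from (12). The last column follows from (10), which gives $|g'|+|v'|\lesssim1+|B'|/f+|f'|/f^2$.

By (13), the ball $\{|\xi|\le r\}$ contributes $O(r^{d-1})$ to $B$, and $O(r^{d-2})$ to $f$ if $d\ge3$, uniformly in $\delta$. The remaining contributions are continuous. This proves the first two claims in (iii). The third follows from (12).

For (iv), differentiate (12). At a saddle with $d=2$ the result is $f'=-\bar p(0)/\delta+O(\delta^{-1/2})$. For $d=3$ it is $f'=\pm\pi\bar p(0)\delta^{-1/2}+O(\log(1/\delta))$, with the positive sign for $j=3$ and the negative sign for $j=1$. ■

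The last column of the table is integrable. Thus $g$ and $v$ have uniformly bounded variation on $J$, and they can jump only at extrema with $d\le2$. When $d=1$, their inner limits are $\mu(z)$ and $0$.

**Proof of Theorem 3.1.** *Step 1: decomposing the perturbation.* For $u\in[0,1]$ let $h_u=h+ua$, with critical points $z_{k,u}$, and let
$$\varphi_u=\sum_ka(z_{k,u})\phi_k.$$
Write $\chi=\chi_0+\sum_k\chi_k$, where $\chi_k$ is supported in a small ball around $z_k$ and $\chi_0$ vanishes near every $z_k$. On the $k$th ball, let $H_{k,u}(x)$ and $w_{k,u}(x)$ be the averages of $\nabla^2h_u$ and $\nabla a$ over the segment from $z_{k,u}$ to $x$. The matrix $H_{k,u}$ is symmetric and has a bounded inverse, and
$$\nabla h_u(x)=H_{k,u}(x)(x-z_{k,u}),\qquad a(x)-a(z_{k,u})=w_{k,u}(x)\cdot(x-z_{k,u}).$$
Therefore the vector field
$$X_u=\chi_0\,(a-\varphi_u(h_u))\frac{\nabla h_u}{|\nabla h_u|^2}+\sum_k\chi_kH_{k,u}^{-1}w_{k,u}$$
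satisfies
$$a=X_u\cdot\nabla h_u+\varphi_u(h_u)\quad\text{on }\{\chi=1\}. \tag{14}$$
Since $|z_{k,u}-z_{k,0}|\lesssim\|a\|_{C^1}$, the definitions give
$$\|X_u\|_{C^i}\lesssim\|a\|_{C^{i+1}}\ \ (i=1,2),\qquad \|X_u-X_0\|_{C^1}+\|\varphi_u-\varphi_0\|_{C^1}\lesssim\|a\|_{C^3}^2. \tag{15}$$

*Step 2: changing variables.* Let $\Psi_u$ and $\Theta_u$ be the flows of $-X_u$ and $\varphi_u$, starting at the identity. By (14), $u\mapsto h_u(\Psi_u(x))$ solves the differential equation defining $\Theta_u$ as long as the path stays in $\{\chi=1\}$. Both flows move points by $O(r_0)$. Hence $(h+a)\circ\Psi_1=\Theta_1\circ h$ on a fixed neighborhood of $\operatorname{supp}p\cap h_0^{-1}(J)$. For small $r_0$, no other points contribute to the integrals below.

Write $q^\Psi=(q\circ\Psi_1)\det\nabla\Psi_1$. Changing variables in $x$ and $t$ gives
$$\rho(h+a)=\int\omega(\Theta_1)\Theta_1'\ \frac{T_h((\mu p)^\Psi)}{T_h(p^\Psi)}\,dt.$$
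By (15) and Liouville's formula for the determinant, for $q\in\{p,\mu p\}$ we have, in the supremum norm,
$$q^\Psi=q-\operatorname{div}(qX_0)+O(\|a\|_{C^3}^2),\qquad \omega(\Theta_1)\Theta_1'=\omega+(\omega\varphi_0)'+O(\|a\|_{C^3}^2).$$
Lemma A.1.(i) gives $|T_hq|\lesssim\|q\|_\infty f$ for every $q$ supported in $U$. We may therefore expand the ratio uniformly in $t$. This proves (5) with
$$D_h[a]=\int(\omega\varphi_0)'g\,dt-\int\big\{v(h)\operatorname{div}(\mu pX_0)-(gv)(h)\operatorname{div}(pX_0)\big\}\,dx. \tag{16}$$

*Step 3: identifying the measure.* Let $\nu$ be the measure defined by the first two terms of (6). By (10) and Lemma A.1, $T_h(|\mu-g(h)|p)\lesssim1$ on $J$. Hence
$$\int|D^\circ|\,dx\lesssim\int_J(|v'|+|g'|)\,dt\lesssim1.$$
The surface terms occur only at extrema, where $\mathcal L_k$ is separated from $z_k$. So $\nu$ has bounded total variation.

Apply the divergence theorem to $p\,v(h)(\mu-g(h))X_0$ outside balls of radius $r$ around the $z_k$, including the jumps across the $\mathcal L_k$. The flux through a sphere is at most a constant times $r^{d-1}\sup|v(h)|$, where the supremum is over the sphere. This tends to zero; for $d=1$ the reason is that the inner limit of $v$ is zero. By (14), the second term of (16), including its sign, equals $\int(a-\varphi_0(h))\,d\nu$.

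The coefficient of $a(z_k)$ in $D_h-\nu$ is therefore $\int(\omega\phi_k)'g\,dt-\int\phi_k(h)\,d\nu$. Integration by parts and the coarea formula give
$$\int(\omega\phi_k)'g\,dt=-\int\phi_k\omega g'\,dt-\omega(c_k)[g]_k,\qquad T_hD^\circ=-\omega g'. \tag{17}$$
The coefficient vanishes if there are no jumps. At an extremum with $d\le2$, let $g^\circ=\mu(z_k)+\Lambda_k/f_k^\circ$ be the outer limit of $g$. The inner limit of $v$ is $(1-\lambda_k)\omega(c_k)/f_k^\circ$, so the coefficient equals
$$-\omega(c_k)[g]_k-f_k^\circ\big(g^\circ[v]_k-[gv]_k\big)=-\omega(c_k)\lambda_k[g]_k.$$
By (10) and Lemma A.1, $[g]_k=\mp\lambda_k\Lambda_k/f_k^\circ$, with the negative sign at a minimum. This gives (4) and (6). ■

## B Proof of Results in Section 4

We use the following standard properties of splines (Schumaker, 2007). A $C^\alpha$ function has a first-step spline approximation with $C^j$ error $O(\ell^{\alpha-j})$ for all $j\le4$. First-step splines satisfy
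$$\|a\|_{C^j}\lesssim\ell^{-j}\|a\|_\infty\ \ (j\le4),\qquad \|a\|_\infty\lesssim L^{1/2}\|a\|_2,\qquad |R(x)|^2\asymp L. \tag{18}$$
We also use the stability result of Huang (2003). If the design density is bounded above and away from zero and $L\log n/n\to0$, then the empirical least squares projection on these splines has supremum operator norm bounded by a constant, with probability approaching one.

**Lemma B.1** *Under Assumptions 2.1–2.3, uniformly over $\mathcal P$, we have $\|\widehat h-h\|_{C^3}=o_p(n^{-1/4})$, $\|\widehat h-h\|_{C^4}=o_p(1)$, $\|\widehat\Omega-\Omega\|=o_p(1)$, and*
$$D_h[\widehat h-h]=\frac1n\sum_{i=1}^n\Gamma_L'R(x_i)\varepsilon_i+o_p(n^{-1/2})|\Gamma_L|+O_p(\ell^\alpha). \tag{19}$$

**Proof.** The Gram matrix $\widehat Q$ satisfies $E\|\widehat Q-I\|_F^2\lesssim L^2/n\to0$. Let $\bar h$ be the empirical projection of $h$. The facts above give $\|\bar h-h\|_{C^j}=O_p(\ell^{\alpha-j})$.

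The remainder $\widehat h-\bar h=R'\widehat Q^{-1}n^{-1}\sum_iR(x_i)\varepsilon_i$ has $L_2$ norm $O_p((L/n)^{1/2})$. By (18) its $C^j$ norm is $O_p(\ell^{-j-d}n^{-1/2})$. The first two claims follow from $\alpha>2d+6$.

The total variation bound gives $D_h[\bar h-h]=O_p(\ell^\alpha)$. Replacing $\widehat Q^{-1}$ by $I$ in $D_h[\widehat h-\bar h]$ causes an error with conditional mean zero and conditional variance $o_p(1)|\Gamma_L|^2/n$. This proves (19).

Finally, $n^{-1}\sum_i\varepsilon_i^2R(x_i)R(x_i)'-\Omega$ has mean squared Frobenius norm $O(L^2/n)$. Replacing errors by residuals changes its operator norm by $O_p(\|\widehat h-h\|_\infty)$. ■

For the second step let $\|G\|_f^2=\int G(h)^2p\,dx$. On each half-line outside $J$, redefine $g$ as the $\tau$-weighted mean of $y$ given that $h(x)$ lies in that half-line. This changes neither $\rho$, nor $D_h$, nor the projection of $g$ on $\mathcal G_K$. Both half-lines have mass bounded away from zero, by Assumption 2.2.(i).

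For $F\in\{g,v\}$, let $F_K$ be its $\|\cdot\|_f$-projection on $\mathcal G_K$, and let $\widehat F$ be its estimator computed with first step $h$. Let $N_j$ be the B-splines for the equally spaced knots extended to all of $\mathbb R$, and put
$$F^I=\sum_jF(t_j)N_j.$$
Here $t_j$ is a noncritical value in the open support of $N_j$, chosen outside $J$ whenever possible, so that $F^I\in\mathcal G_K$. If $d=1$ and the open support contains a critical value, we choose $t_j$ on the inner side.

**Lemma B.2** *Under Assumptions 2.1–2.3, uniformly over nonrandom $h\in\mathcal N$ and for $F\in\{g,v\}$:*

*(i) $\|F-F^I\|_f^2\lesssim b$, $\|(F^I)'\|_f^2\lesssim1/b$ and $\|F_K\|_\infty\lesssim1$;*

*(ii) $\|\widehat F-F_K\|_f=O_p((K/n)^{1/2})$ and $\|\widehat F-F_K\|_\infty=o_p(1)$;*

*(iii) $\widehat\rho(h)-\rho(h)=\mathbb P_n\zeta_{h,K}+O_p(K/n+e_K)$, where $\zeta_{h,K}=\tau v_K(h)(y-g_K(h))$ has mean zero.*

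**Proof.** (i) Split $J$ into intervals $I$ at the knots and the critical values. Let $o_I$ be the supremum of $|F(t_j)-F(t)|$ over $t\in I$ and $j$ with $N_j(t)>0$. On $I$ we have $|F-F^I|\le o_I$ and $|(F^I)'|\lesssim o_I/b$. Both quantities vanish outside $J$. Bounded variation gives $\sum_Io_I\lesssim1$.

We also have $o_I\int_If\lesssim b$. This is immediate where $f$ is bounded. Near a saddle with $d=2$, the two factors are $O(1/\log K)$ and $O(b\log K)$. On the inner side with $d=1$, both are $O(b^{1/2})$, by the choice of the $t_j$. Thus $\sum_Io_I^2\int_If\lesssim b$, which gives the first two bounds.

Since $f\gtrsim1$ on $J$,
$$\|G\|_\infty\lesssim K^{1/2}\|G\|_f\quad\text{for }G\in\mathcal G_K. \tag{20}$$
Applying this to $F_K-F^I$ gives the third bound. If $d\ge3$ or $M=0$, then $f$ is bounded and $o_I\lesssim b^{1/2}$ for $F=v$. In that case $\|v-v^I\|_f^2\lesssim b^{3/2}$.

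(ii) Let $P$ be an orthonormal basis of $\mathcal G_K$. By (20), $|P|^2\lesssim K$, so the mean squared Frobenius distance of the sample Gram matrix from the identity is $O(K^2/n)=o(1)$. The vectors $\mathbb P_n[\tau P(h)(y-g_K(h))]$ and $\mathbb P_n[\tau P(h)v_K(h)]-\int\omega P$ have mean zero and mean squared norm $O(K/n)$. This proves the first claim, and (20) gives the second.

(iii) By the normal equations and the bounds in (ii),
$$\widehat\rho(h)-\int\omega g_K=\mathbb P_n[\tau\widehat v(h)(y-g_K(h))]=\mathbb P_n\zeta_{h,K}+O_p(K/n).$$
Moreover, $\int\omega(g_K-g)=-\langle v-v_K,g-g_K\rangle_f=O(e_K)$ by (i). ■

Suppose now that $\widetilde h$ is independent of the second half of the sample and satisfies the first two bounds of Lemma B.1. Theorem 3.1 and Lemma B.2 give, uniformly over $\mathcal P$,
$$\widehat\rho(\widetilde h)-\rho(h)=D_h[\widetilde h-h]+\mathbb P_n\zeta_{\widetilde h,K}+o_p(n^{-1/2})+O_p(e_K). \tag{21}$$
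For a fixed distribution we can replace $\zeta_{\widetilde h,K}$ by $\zeta$ in (21). Indeed, $T_hq(t)$ is jointly continuous in $(h,t)$ at regular values, and the critical levels are null sets. Lemma B.2.(i) and bounded convergence then show that $\zeta_{\widetilde h,K}-\zeta$ has conditional second moment $o_p(1)$. Its conditional mean is zero.

**Lemma B.3** *Suppose that Assumptions 2.1–2.3 hold.*

*(i) Uniformly over $\mathcal H$, $|\Gamma_L|^2$ is $O(L)$ if $d\le2$, $O(\log n)$ if $d=3$, and $O(1)$ if $d\ge4$.*

*(ii) If $\kappa_k\ne0$ for some $k$, then $|\Gamma_L|^2\gtrsim L$.*

*(iii) Let $d=2$, and let $z_k$ be a saddle with $\Lambda_k\ne0$. In Morse coordinates let $a_r=\psi(\xi/r)$, where $\psi\ge0$ is a nonzero smooth function supported within distance $1/4$ of $(1,0)$. Then $|D_h[a_r]|\asymp\log^{-3}(1/r)$ as $r\to0$, and $|\Gamma_L|\gtrsim\ell^{-1/2}(\log n)^{-3}$.*

**Proof.** Note that $|\Gamma_L|\asymp\sup|D_h[a]|/\|a\|_2$, where the supremum is over first-step splines.

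(i) For $d\le2$, use the total variation bound and (18). For $d\ge3$, $D_h$ has density $D^\circ$, and $|D^\circ|\lesssim p\,(|g'|+|v'|)(h)$. By Lemma A.1 this is square integrable if $d\ge4$. If $d=3$, the part where every $|h-c_k|$ exceeds $1/n$ has squared $L_2$ norm $O(\log n)$. The remaining part has $L_1$ norm $O(n^{-1/2})$, so it contributes $O((L/n)^{1/2})$ to $|\Gamma_L|$.

(ii) Take a B-spline $a$ with $a(z_k)\gtrsim1$. Its support shrinks to $z_k$, and $\nu$ has no atom there. Hence $D_h[a]=\kappa_ka(z_k)+o(1)$, while $\|a\|_2\lesssim L^{-1/2}$.

(iii) On the support of $a_r$ we have $\delta\asymp r^2$ and $|\mu-\mu(z_k)|\lesssim r$. By (10) and Lemma A.1,
$$D^\circ=2p\,\omega Bf'/f^3+O(1/r).$$
The leading term has constant sign and exact order $r^{-2}\log^{-3}(1/r)$. Integration proves the first claim. For the second, take $r=\ell^{1/2}$. Then $a_r$ has Lipschitz constant $O(\ell^{-1/2})$, so there is a spline within uniform distance $O(\ell^{1/2})$ of it. This spline has $L_2$ norm $O(\ell^{1/2})$, and its image under $D_h$ is of exact order $(\log n)^{-3}$. ■

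**Proof of Theorem 4.1.** (i) By (19) and (21),
$$\widehat\rho-\rho(h)=O_p\big(\ell^\alpha+n^{-1/2}(1+|\Gamma_L|)+e_K\big).$$
Now apply Lemma B.3.(i).

(ii) Let $\varepsilon\sim N(0,1)$ be independent of $(y,x)$, and compare $h_0$ with $h_0+a$. The Kullback–Leibler divergence between the two sample laws is $nE[a(x)^2]$. If it is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator then errs by at least $|\rho(h_0+a)-\rho(h_0)|/2$ with probability at least $1/4$ under one of the two laws. In each construction below, a small constant $\eta>0$ ensures this divergence bound and $h_0+a\in\mathcal H$.

For $d\le2$ let $r=n^{-1/(2\alpha+d)}$. At an extremum take $a=\eta r^\alpha\psi((x-z_k)/r)$, where $\psi$ is a smooth bump with $\psi(0)=1$. Then $D_{h_0}[a]=\eta r^\alpha(\kappa_k+o(1))$, and $\kappa_k\ne0$. At a saddle take $a=\eta r^\alpha a_r$. The Morse chart of $h_0$ is smooth, and Lemma B.3.(iii) gives $|D_{h_0}[a]|\asymp r^\alpha(\log n)^{-3}$.

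For $d=3$, change the sign of $s$ if necessary so that Lemma A.1.(iv) applies. By (10) and $\Lambda_k\neq0$, $\omega g'$ has constant sign and exact order $\delta^{-1/2}$ for $\delta$ in some interval $(0,\delta_0)$. Let $r=n^{-1/(2\alpha+1)}$. Multiply $\delta^{-1/2}$ by smooth cutoffs to obtain a function $W\ge0$ that is supported in $[r,\delta_0]$, equals $\delta^{-1/2}$ on $[2r,\delta_0/2]$, and satisfies $|W^{(j)}(\delta)|\lesssim\delta^{-j-1/2}$. Take
$$a=\eta(n\log n)^{-1/2}\,\chi\,W(h_0-c_k).$$
Then $\|a\|_{C^\alpha}\lesssim\eta$ and $n\|a\|_2^2\lesssim\eta^2$. By (17),
$$|D_{h_0}[a]|=\eta(n\log n)^{-1/2}\Big|\int W(t-c_k)\,\omega g'\,dt\Big|\asymp(\log n/n)^{1/2}.$$

In all cases the remainder in (5) is $O(r^{2\alpha-6})$, which is of smaller order than $|D_{h_0}[a]|$. ■

**Proof of Theorem 4.2.** Assumption 2.1 implies $\sigma_n^2\asymp1+|\Gamma_L|^2$. By (19), (21) and Assumption 4.1,
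$$\sqrt n(\widehat\rho-\rho(h))=n^{-1/2}\sum_{i=1}^n\big\{\Gamma_L'R(x_i)\varepsilon_i+\zeta_{n+i}\big\}+o_p(\sigma_n).$$
The summands are i.i.d. with mean zero, variance $\sigma_n^2$ and fourth moment $O(L\sigma_n^4)$. Since $L/n\to0$, Lyapunov's theorem applies. ■

## C Proof of Results in Sections 5 and 6

In the next two lemmas the hypotheses of Theorem 5.1 hold. By Lemma B.3 we have $\sigma_n^2\asymp L$, so Assumption 4.1 gives $b=o((L/n)^{1/2})$. For $\eta>0$, let $\mathcal N_\eta$ be the set of functions in $\mathcal N$ whose critical values $c_k$ are all at distance at least $\eta b$ from the knots.

**Lemma C.1** $\lim_{\eta\downarrow0}\limsup_nP(\widehat h\notin\mathcal N_\eta)=0$.

**Proof.** The $k$th critical value of $\widehat h$ equals $\widehat h(z_k)+O(\|\widehat h-h\|_{C^1}^2)$, where $z_k$ is the true critical point. The remainder is $o_p(n^{-1/2})=o_p(b)$.

Condition on the first-step covariates, on the event $\|\widehat Q-I\|\le1/2$. Then $\widehat h(z_k)$ is a constant plus $\sum_iw_i\varepsilon_i$, with $\max_i|w_i|\lesssim L/n$ and standard deviation $\varsigma\asymp(L/n)^{1/2}$. By the Berry–Esseen inequality, any interval of length $4\eta b$ has probability $O(\eta b/\varsigma+(L/n)^{1/2})$.

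For $H\ge1$ there are $O(H\varsigma/b)$ knots within $2H\varsigma$ of the mean. By Chebyshev's inequality, the probability that $\widehat h(z_k)$ is within $2\eta b$ of a knot is therefore $O(H\eta+HKL/n+H^{-2})$. Let $n\to\infty$, then $\eta\to0$, then $H\to\infty$. ■

**Lemma C.2** *Fix $\eta>0$. Uniformly over nonrandom $h\in\mathcal N_\eta$ and for $F\in\{g,v\}$, the following hold when $z_k$ is a minimum:*

*(i) $\|\widehat F'\|_f=O_p(b^{-1/2})$;*

*(ii) $\widehat F(c_k)-F(c_k+)=o_p(1)$;*

*(iii) $\int_{t>c_k}\phi_k(\widehat F-F)^2f\,dt=o_p(b)$.*

*At a maximum the same statements hold with the sides reversed.*

**Proof.** Constants may depend on $\eta$. Write $c=c_k$.

(i) Every cell $I$ has a subinterval of length $\eta b$ on which $f\gtrsim b^{-1}\int_If$. For the cell containing $c$, take $(c,c+\eta b)$. For cells without a critical value this follows from the order of $f$ in Lemma A.1. Equivalence of norms on polynomials of degree $m$ then gives $\|G'\|_f\lesssim b^{-1}\|G\|_f$ for $G\in\mathcal G_K$. Apply this to $\widehat F-F^I$, and use Lemma B.2 and $K/n=o(b)$.

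(ii) Let $w=F_K-F^I=\sum_jw_jN_j$. We have $\|w\|_f^2\lesssim b$ and $\max_j|w_j|\lesssim\|w\|_\infty\lesssim1$. Since $f\gtrsim b^{-1/2}$ on $(c,c+\eta b)$,
$$\int_c^{c+\eta b}w^2\,dt\lesssim b^{3/2}.$$
On the cell containing $c$, $w$ is a polynomial and the active B-splines form a basis of the polynomials. Hence
$$|w_j|\lesssim b^{1/4}\quad\text{whenever }N_j(c)>0. \tag{22}$$
Also $F^I(c)=F(c+)+O(b^{1/2})$, by the choice of the $t_j$. Lemma B.2.(ii) completes the proof of (ii).

(iii) On the $i$th interval to the right of $c$, both $o_I$ and $\int_If$ are $O((b/i)^{1/2})$ within the support of $\phi_k$. Therefore
$$\int_{t>c}\phi_k(F-F^I)^2f\,dt\lesssim b^{3/2}. \tag{23}$$
Let $\widetilde w=\sum_j\phi_k(t_j)w_jN_j$, where the sum is over the B-splines that do not vanish identically on $(c,\infty)$. Then $\widetilde w\in\mathcal G_K$. To the right of $c$ we have $|\widetilde w-\phi_kw|\lesssim b$. To the left of $c$, $\widetilde w$ is supported on an interval of length $O(b)$ on which $f$ is bounded, so by (22) its norm there is $O(b^{3/4})$.

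Since $\langle F_K-F,\widetilde w\rangle_f=0$ and $\|F_K-F\|_f\lesssim b^{1/2}$, it follows that
$$\Big|\int_{t>c}\phi_k(F_K-F)\,w\,f\,dt\Big|\lesssim b^{5/4}.$$
Substituting $w=(F_K-F)+(F-F^I)$ and using (23), we obtain $\int_{t>c}\phi_k(F_K-F)^2f\,dt\lesssim b^{5/4}$. Sampling error adds $O_p(K/n)=o_p(b)$. ■

**Proof of Theorem 5.1.** By Lemma C.1 it suffices to prove (i) on the event $\widehat h\in\mathcal N_\eta$ for each fixed $\eta$. Condition on the first half of the sample. In Steps 1 to 3, $h$ denotes the realized $\widehat h$, and $f,g,v,z_k,c_k,\kappa_k$ refer to it. For a spline $a=R'\gamma$,
$$\gamma'\widehat\Gamma=\mathbb P_n\big[\tau a\{y\widehat v'(h)-(\widehat g\widehat v)'(h)\}\big].$$

*Step 1: removing sampling error.* Define
$$\Gamma[a]=\int pa\{\mu\widehat v'(h)-(\widehat g\widehat v)'(h)\}\,dx.$$
The functions $\widehat v'$ and $(\widehat g\widehat v)'$ are piecewise polynomials of degree at most $2m$ on the cells, and vanish outside $J$. Their $\|\cdot\|_f$ norms are $O_p(K^{1/2})$ by Lemmas B.2 and C.2.(i). Let $\{\pi_j\}$ be an orthonormal basis of this $O(K)$-dimensional space. Then
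$$\sum_jE\big|(\mathbb P_n-E)[\tau y\,\pi_j(h)R]\big|^2\lesssim KL/n,$$
and the same bound holds without the factor $y$. By the Cauchy–Schwarz inequality,
$$|\widehat\Gamma-\Gamma[R]|=O_p\big(K(L/n)^{1/2}\big)=o_p(L^{1/2}). \tag{24}$$

*Step 2: perturbations that preserve the critical values.* By (14),
$$\Gamma[a]=\Gamma[X_0h']+\sum_ka(z_k)\Gamma[\phi_k(h)].$$
Since $\widehat g$ and $\widehat v$ are Lipschitz, integration by parts gives
$$\Gamma[X_0h']=-\int\big\{\widehat v(h)(\mu pX_0)'-(\widehat g\widehat v)(h)(pX_0)'\big\}\,dx.$$
By Lemma B.2, both estimators are $O_p(1)$ in the supremum norm and are within $O_p(b^{1/2})$ of their targets in $\|\cdot\|_f$. We have $T_h1_U\lesssim f$ on $J$. Outside $J$, the two constant values of $\widehat v$ are $O_p(b^{1/2})$, because both half-lines have mass bounded away from zero.

By (15) and (18), $\Gamma[X_0h']$ therefore differs from the second term of (16) by at most $O_p(b^{1/2}\ell^{-2})\|a\|_\infty$. This is $o_p(1)\|a\|_\infty$, since $b^{1/2}\ell^{-2}=o(n^{-1/4}\ell^{-9/4})$.

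*Step 3: perturbations that move a critical value.* We show that
$$\Gamma[\phi_k(h)]=\int\phi_k\{A\widehat v'-f(\widehat g\widehat v)'\}\,dt=-\int\phi_k\omega g'\,dt+o_p(1). \tag{25}$$
By symmetry, suppose that $z_k$ is a minimum. Write $c=c_k$ and $\phi=\phi_k$.

To the left of $c$, $A$ and $f$ have bounded derivatives. The integral over $t<c$ equals
$$\{A(c-)-f(c-)\widehat g(c)\}\,\widehat v(c)-\int_{t<c}\big\{(\phi A)'\widehat v-(\phi f)'\widehat g\widehat v\big\}\,dt.$$
The boundary term is $o_p(1)$, because $\widehat v(c)=v(c+)+o_p(1)$ and $v(c+)=0$. In the remaining integral we can replace $(\widehat g,\widehat v)$ by $(g,v)$ at a cost of $o_p(1)$. Reversing the integration by parts then gives $-\int_{t<c}\phi\omega g'\,dt$, with no boundary term because $A=fg$.

The integral over $t>c$ equals
$$\int_{t>c}\phi f\big\{(g-\widehat g)\widehat v'-\widehat g'(\widehat v-v)\big\}\,dt-\int_{t>c}\phi\omega\widehat g'\,dt.$$
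The first term is $o_p(b^{1/2})O_p(b^{-1/2})=o_p(1)$ by Lemma C.2.(i) and (iii). The second term, including its sign, is $\omega(c)\widehat g(c)+\int_{t>c}(\phi\omega)'\widehat g\,dt$. By Lemmas B.2 and C.2.(ii), this equals $-\int_{t>c}\phi\omega g'\,dt+o_p(1)$. This proves (25).

When $d=1$ we have $\kappa_k=-\omega(c_k)[g]_k$. Comparing (25) with (16) and (17), we conclude that, uniformly over first-step splines,
$$\Gamma[a]=D_h[a]-\sum_k\kappa_ka(z_k)+o_p(1)\|a\|_\infty. \tag{26}$$

*Step 4: returning to the true first step.* Let $h$ again denote the true function. Take a spline $a$ with $\|a\|_{C^3}=n^{-1/4}$. Its $C^4$ norm is $o(1)$ by (18), so $\widehat h+a\in\mathcal N$ with probability approaching one. Apply (5) to the pairs $(\widehat h,\widehat h+a)$, $(h,\widehat h+a)$ and $(h,\widehat h)$. This gives $|D_{\widehat h}[a]-D_h[a]|\lesssim n^{-1/2}$. By linearity and (18), for every spline,
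$$|D_{\widehat h}[a]-D_h[a]|\lesssim n^{-1/4}\ell^{-3}\|a\|_\infty=o(1)\|a\|_\infty.$$
The coefficients (4) are continuous in the first step. The critical points of $\widehat h$ and $h$ differ by $o_p(n^{-1/4})=o_p(\ell)$. Hence (26) also holds with the true $h$ on its right side. Together with (18) and (24), this proves (i).

*Step 5: variances and coverage.* The integrable density $D^\circ$ is the sum of a bounded function and a function of arbitrarily small $L_1$ norm. By (18), $\int RD^\circ dx=o(L^{1/2})$. The remaining part of $D_h$ consists of finitely many atoms, located at the $z_k$ and at the points of the $\mathcal L_k$.

Inverses of band matrices with eigenvalues bounded above and away from zero decay exponentially off the diagonal (Demko, 1977). Applied to the normalized B-spline Gram matrix, this gives $|R(x)'R(\bar x)|\lesssim L\exp(-C^{-1}|x-\bar x|/\ell)$. It follows that $R(x)'\Omega R(\bar x)=o(L)$ for fixed $x\ne\bar x$, whereas $R(x)'\Omega R(x)\asymp L$. Distinct atoms therefore contribute additively to the variance, up to $o(L)$.

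Since $\|\widehat\Omega-\Omega\|=o_p(1)$ and $\widehat\sigma_2^2=O_p(1)$, part (i) yields the expansion in (ii). Thus $\widehat\sigma/\sigma_n$ is bounded by a constant smaller than one with probability approaching one. The coverage claim follows from Theorem 4.2.

In (iii), let $\bar x_k$ be the point of $\mathcal L_k$ at which $p>0$. The outer limit of $g$ is $\mu(\bar x_k)$, and the inner limit of $v$ is zero. Hence $\mu(\bar x_k)[v]_k-[gv]_k=0$, and the only atoms of $D_h$ are at the $z_k$. Part (i) gives $\widehat\sigma^2=o_p(L)$. Theorem 4.2 then shows that the coverage probability tends to zero. ■

**Proof of Theorem 6.1.** Probabilities are joint over the data and $(Z,Z_0)$. The spline $h^*-\widehat h$ has $L_2$ norm $O_p((L/n)^{1/2})$. As in Lemma B.1, $\|h^*-h\|_{C^3}=o_p(n^{-1/4})$ and $\|h^*-h\|_{C^4}=o_p(1)$. Moreover, $h^*$ is independent of the second half of the sample.

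Apply (21) to $h^*$ and to $\widehat h$, with $\zeta$ in place of $\zeta_{\widetilde h,K}$, and subtract. By Assumption 4.1,
$$\sqrt n\,T^*=\Gamma_L'\widehat\Omega^{1/2}Z+\widehat\sigma_2Z_0+o_p(\sigma_n).$$
Given the data, the leading term is normal with mean zero and variance $\Gamma_L'\widehat\Omega\Gamma_L+\widehat\sigma_2^2$.

We have $\widehat\sigma_2^2\to_pE[\zeta^2]$. This follows from Lemma B.2.(ii), the bounded fourth moment of $\zeta_{\widehat h,K}$, and its $L_2$ convergence to $\zeta$. With Lemma B.1, the conditional variance is therefore $\sigma_n^2(1+o_p(1))$.

By Markov's inequality, the remainder is also negligible in conditional probability. The conditional distribution function of $\sqrt n\,T^*/\sigma_n$ thus converges uniformly to $\Phi$ in probability. This gives the convergence of the quantile, and Theorem 4.2 gives the coverage. ■
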